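# The optimal convergence rate of MAC with standard sampling and prescribed schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAC method of Nagy et al. (2023) draws new points using the mean and covariance of all earlier points, weighted by $e^{-\gamma_nQ}$. We determine how fast it can converge when the sample sizes and the parameters $\gamma_n$ are fixed in advance. The sampling density is assumed to be bounded and radially non-increasing, with identity covariance. The objective $Q$ is assumed to be $C^2$ near its minimum point and to grow at least quadratically away from it.

For every such objective and every schedule, with probability $1-O(1/M)$, none of the first $M$ evaluated points is within $\exp(-CM/\log M)$ of the minimum point. This order is attained if the density is continuous inside its support and the first sampling distribution covers the minimum point. The assumption on the covariance cannot be dropped: in a one-dimensional example with very small support, MAC converges linearly with positive probability.

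## 1 Introduction

Many stochastic optimization methods repeatedly fit a sampling distribution to points weighted by a Boltzmann factor. Examples are Boltzmann estimation-of-distribution algorithms (Cai et al., 2006), model reference adaptive search (Hu et al., 2007), consensus-based sampling (Carrillo et al., 2022) and the method of Andrieu et al. (2024). The MAC method of Nagy et al. (2023) belongs to this family. It keeps every point ever evaluated and follows a prescribed cooling schedule. It was designed for expensive objectives, so two questions arise:

(i) how few evaluations can suffice for accuracy $\epsilon$, if the schedule is tuned perfectly, and

(ii) how fast can one cool without losing convergence?

The theorem of Nagy et al. concerns a joint limit in the iteration count and two tuning parameters, and answers neither question. The rates of Carrillo et al. are for infinitely many particles. Fiedler and Borghi (2026) give finite-sample upper bounds for a related iteration with fixed covariance. Evolution strategies with step-size adaptation can converge linearly at a nondegenerate minimum (Gissler, 2026), that is, with $O(\log(1/\epsilon))$ evaluations. One might expect the same of a well-tuned MAC.

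We show that this is impossible under assumptions (A1) and (A2) below, which ask for a radially non-increasing density with identity covariance and a nondegenerate global minimum. By Theorem 1, every prescribed schedule needs
$$\Omega\big(\log(1/\epsilon)\,\log\log(1/\epsilon)\big)$$
evaluations, even for $Q(x)=|x|^2$. By Corollary 1, geometric cooling with $o(\log n)$ new points in iteration $n$ fails almost surely. We know of no earlier lower bound for MAC.

The reason is that a temperature scale which receives $L$ evaluations traps the run with probability roughly at least $e^{-CL}$. Lower bounds caused by sampling noise are known for discrete estimation-of-distribution algorithms (Sudholt and Witt, 2016). The extra logarithm also recalls noisy binary search, where it can be removed by backtracking (Feige et al., 1994). The main work here is to show that the stored points of MAC do not provide such a remedy.

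Section 2.1 recalls the algorithm, and Section 2.2 proves the lower bound. Section 3 compares it with two schedules: one attains the bound, and the other beats it by violating (A1). Section 4 lists what remains open.

## 2 Main concepts

### 2.1 The algorithm

A *schedule* consists of deterministic integers $0=\alpha_0<\alpha_1<\cdots$ and numbers $0<\gamma_1\le\gamma_2\le\cdots$. It may depend on $Q$ and on the evaluation budget. Given an *ambient distribution* $\nu$ on $\mathbb R^d$, the algorithm, with its stopping test omitted, is as follows.

1. Choose $u_0\in\mathbb R^d$ and a positive definite matrix $U_0$.
2. For $n=1,2,\dots$:
   - draw the $n$th *batch* $p_t=u_{n-1}+U_{n-1}\xi_t$, $\alpha_{n-1}<t\le\alpha_n$, with independent $\xi_t\sim\nu$;
   - let $\pi_n$ be the probability distribution on $p_1,\dots,p_{\alpha_n}$ with weights proportional to $e^{-\gamma_nQ(p_t)}$;
   - let $u_n$ be the mean of $\pi_n$, and let $U_n$ be the square root of its covariance matrix.

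We use two assumptions.

**(A1)** $\nu$ has identity covariance and a bounded density $f$ that is a non-increasing function of $|x|$.

**(A2)** $Q:\mathbb R^d\to\mathbb R$ is Borel, is $C^2$ near a point $x^*$, and satisfies $Q(x)-Q(x^*)\ge c_0|x-x^*|^2$ for all $x$, with some $c_0>0$.

**Remark.** (A1) covers the standard normal distribution and the uniform distribution on the ball of radius $\sqrt{d+2}$. Nagy et al. require identity covariance when they define the algorithm, but their theorem assumes that $\nu$ is supported in $\{|x|^2\le T\}$ with $T<1/4$. These conditions are incompatible, and Theorem 3 shows that the choice matters.

(A2) does not require convexity. A continuous function on a compact domain extends to a function satisfying (A2), provided that its minimum point is unique, interior and nondegenerate.

Finally,
$$|u_n-x^*|^2+\|U_n\|_F^2=E_{\pi_n}|x-x^*|^2\ge\min_{t\le\alpha_n}|p_t-x^*|^2 .$$
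A lower bound for the evaluated points therefore also limits the convergence $(u_n,U_n)\to(x^*,0)$.

### 2.2 Results

**Theorem 1.** *Assume (A1) and (A2). There is a constant $C=C(Q,\nu)$ such that, for every $u_0,U_0$, every schedule and every $M\ge M_0(Q,\nu,u_0,U_0)$,*
$$P\Big(\min_{t\le M}|p_t-x^*|\ge e^{-CM/\log M}\Big)\ge1-\frac CM. \tag{1}$$

The proof uses four lemmas. The letters $c,C$ denote positive constants that may change from line to line, and $M$ is large. We cut the last batch off at sample $M$.

**Normalization.** By (A1), the law of $u+U\xi$ depends only on $u$ and $UU^{\mathsf T}$. The algorithm is therefore affine equivariant in law, and we may assume $x^*=0$, $Q(0)=0$ and $\nabla^2Q(0)=2I$.

Fix a small $\kappa\in(0,1/2)$, to be chosen in Lemma 1. Multiplying $Q(x)-|x|^2$ by a smooth cutoff of small radius gives a $C^2$ function $\tilde Q$ that equals $Q$ near $0$ and satisfies
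$$2(1-\kappa)I\preceq\nabla^2\tilde Q\preceq2(1+\kappa)I,\qquad |x|^2/2\le\tilde Q(x)\le2|x|^2 .$$
There is $b_*>0$ such that $Q=\tilde Q$ wherever either function is below $b_*$.

**Notation.** When a sample is drawn, the *archive* consists of the completed batches. We write $\pi,u,U$ for the current state and put
$$V=\|U\|_F^2,\qquad R^2=|u|^2+V=E_\pi|x|^2,\qquad s=|U\nabla\tilde Q(u)|+V .$$
For $t$ in batch $n\ge2$ let $\beta_t=\gamma_{n-1}$, and let $\beta_t=0$ in the first batch. A *stage* is a run of consecutive batches that does not contain the first one.

**Lemma 1.** *Let $p=u+U\xi$, $\eta>0$ and $y\in\mathbb R$. Then:*

*(a) $P(|p|<\eta R)\le C\eta$;*

*(b) $P(|\tilde Q(p)-y|<\eta s)\le C\eta^{1/4}$;*

*(c) each of the events $\{\tilde Q(p)\ge E_\pi\tilde Q\}$ and $\{R\le|p|\le CR\}$ has probability at least $c$.*

*Proof.* The one-dimensional marginal density $f_1$ of $\nu$ is bounded, even and unimodal, so $f_1(x)\le1/(2|x|)$. A set that meets every line of some fixed direction in length at most $h$ has $\nu$-measure at most $f_1(0)h$. We may assume $\eta\le1/4$.

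(a) If $V\ge R^2/2$, use lines in the top eigendirection of $U$. Otherwise $|u|\ge R/2$; project onto $u$ and use $f_1(x)\le1/(2|x|)$.

(b) Put $q(\xi)=\tilde Q(u+U\xi)$. Suppose $V\ge\sqrt\eta\,s$. In the top eigendirection, $q$ has second derivative at least $V/d$. Lines in this direction meet the event in length at most $C(\eta s/V)^{1/2}\le C\eta^{1/4}$.

Otherwise, the derivative of $q$ in the direction of $U\nabla\tilde Q(u)$ is at least $s/2-3V|\xi|$. This is at least $s/4$ on the ball $|\xi|\le\eta^{-1/2}/12$. The part of the event inside the ball has measure at most $C\eta$, and so does the complement of the ball, by Chebyshev's inequality.

(c) The case $U=0$ is trivial. Otherwise $|U\xi|^2$ has mean $V$ and no atoms. By compactness of $\{V=1\}$, we can choose $\kappa$ so that $P((1-\kappa)|U\xi|^2>(1+\kappa)V)\ge c$ for all $U\ne0$. By symmetry, $\nabla\tilde Q(u)\cdot U\xi\ge0$ on at least half of this event. There $\tilde Q(p)\ge\tilde Q(u)+(1+\kappa)V\ge E_\pi\tilde Q$. For the second event, apply the same argument to $|x|^2$ and use Markov's inequality. ∎

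Let $\mathcal G_M$ be the event that, for all $t\le M$ and $i<t$,
$$|\xi_t|\le M,\qquad |p_t|\ge M^{-2}R_t,\qquad|\tilde Q(p_t)-\tilde Q(p_i)|\ge M^{-12}V_t .$$
Here $R_t,V_t$ belong to the state that generates $p_t$. Lemma 1 and Chebyshev's inequality give $P(\mathcal G_M)\ge1-C/M$. On this event the run cannot get far ahead of the temperature, and it stalls if it falls far behind.

**Lemma 2.** *On $\mathcal G_M$ the following hold for $t\le M$.*

*(a) If $\rho$ is sufficiently small in terms of $Q,u_0,U_0$, and $\beta_t\le\rho^{-2}$, then $|p_t|\ge M^{-5}\rho$.*

*(b) If the best archive point $z$ satisfies $Q(z)\le b_*/3$ and $\beta_tQ(z)\ge M^{30}$, then $|p_t-z|\le M^{-3}|z|$.*

*Proof.* (a) We may assume that there is a first index $i\le t$ with $|p_i|<\rho$. Its batch has $R\ge\rho$, so all points of that batch have norm at least $M^{-2}\rho$. If $t$ lies in a later batch, then $\pi(p_i)\ge e^{-2}/M$, and hence $R_t\ge M^{-3}\rho$.

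(b) Let $\Delta=M^{-28}Q(z)$, and let $\mathcal N$ be the set of archive points with $Q\le Q(z)+\Delta$. Take any $p_j\in\mathcal N$ other than the earliest. Then $V_j\le M^{12}\Delta$.

If $\mathcal N$ meets a batch earlier than that of $p_j$, it contains the point that was best when $p_j$ was drawn. That point had weight at least $1/M$, so it was within $\sqrt{MV_j}$ of the mean. Otherwise $p_j$ lies in the same batch as the earliest point of $\mathcal N$. In both cases $p_j$ is within $2M\sqrt{V_j}$ of an earlier point of $\mathcal N$. Thus $\operatorname{diam}\mathcal N\le2M^{-6}Q(z)^{1/2}$.

An archive point with $D=Q-Q(z)>\Delta$ has weight at most $e^{-\beta_tD}$ and squared distance at most $CM^{28}D$ from $z$. Since $\beta_t\Delta\ge M^2$, we get $E_\pi|x-z|^2\le CM^{-12}|z|^2$. Now use $|\xi_t|\le M$. ∎

The next two lemmas use a change of measure. To *impose* an event on a sample, given all earlier samples, means to draw that sample from its law conditioned on the event. The *cost* is minus the logarithm of the conditional probability of the event. If the total cost never exceeds $\Lambda$, the resulting law $P^*$ satisfies $dP^*/dP\le e^\Lambda$. Hence $P(E)\ge e^{-\Lambda}P^*(E)$ for every event $E$.

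**Lemma 3 (high temperature).** *Let $\varepsilon$ and $r/\varepsilon$ be sufficiently small. Consider a stage of at most $m$ samples in which $\beta_tr^2\le\varepsilon^2$. Suppose all earlier points have norm at least $r$. With conditional probability at least $e^{-C(\varepsilon m+1)}$, all points of the stage have norm at least $\varepsilon^2r$.*

*Proof.* If $R>r/\varepsilon$, impose $|p|\ge r$, at cost at most $C\varepsilon$. Otherwise impose $R\le|p|\le CR$, at cost at most $C$, and mark the sample. These rules keep all norms at least $r$.

Once $\lceil\varepsilon m\rceil$ samples are marked, impose only $|p|\ge\varepsilon^2r$. For the rest of the current batch, $R\ge r$. In later batches each marked point has $e^{-\beta_tQ}\ge c$, while the points of norm below $r$ have total unnormalized weight at most $m$. So $R^2\ge c\varepsilon r^2$, and by Lemma 1(a) each remaining sample costs at most $C\varepsilon$. ∎

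The following lemma is the key step. It shows that a run which lags behind the temperature can be made to lag further at a cost per sample that tends to zero.

**Lemma 4 (low temperature).** *Let $Y_0$ be a sufficiently large constant, $Y_0\le Y\le\Gamma b_*/2$, and $\lambda=Y^{0.01}$. Consider a stage of at most $m$ samples in which $\Gamma\le\beta_t\le\lambda\Gamma$. Suppose the earlier points satisfy*
$$\Gamma Q(p_i)\ge Y,\qquad\sum_ie^{-(\Gamma Q(p_i)-Y)/2}\le m. \tag{2}$$
*With conditional probability at least $\exp(-Cm/\log^2Y-C\log\log Y)$, all points of the stage satisfy $\Gamma Q\ge Y^{0.995}$.*

*Proof.* Replacing $Q$ by $\Gamma Q(\cdot/\sqrt\Gamma)$, we may take $\Gamma=1$. Then $Q=\tilde Q$ wherever either is below $2Y$.

Put $\ell=\log Y$ and $\varepsilon=\ell^{-3}$, and define $A$ by $\nu(|\xi|>A)=\varepsilon/8$. By Chebyshev's inequality, the shell $A<|\xi|\le4\sqrt{d/\varepsilon}$ has mass at least $\varepsilon/16$. Hence $A\le\ell^C$, and $f\ge\ell^{-C}$ on the ball of radius $A$.

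For $|\zeta|\le A$, imposing $|\xi-\zeta|\le Y^{-5}$ therefore costs at most $C\ell$. We call this *aiming at* $u+U\zeta$. The possible targets form the ellipsoid
$$\mathcal E(\pi)=\{u+U\zeta:|\zeta|\le A\}=\{E_\pi[\varphi x]:E_\pi\varphi=1,\ \operatorname{Var}_\pi\varphi\le A^2\}. \tag{3}$$

We keep the samples above a slowly receding level for as long as this is cheap. We then create a tight cluster that dominates the weights.

*Step 1: a receding wall.* Number the samples of the stage $1,2,\dots$, and put $W(x)=3Y/4-xY/(4m)$. Give the batch $\{a+1,\dots,a+N\}$ the wall $b=W(a+N/2)\ge Y/2$.

Call the batch *exposed* if $P(Q(p)<b)>\varepsilon$ in its state. Call it *regular* if both of the following hold for every $k\ge N$ with $a+k$ in the stage:

- $\beta_{a+k}-\beta_{a+1}\le\lambda k/(\varepsilon m)$;
- the batch containing $a+k$ has at most $k/\varepsilon$ samples.

Irregular batches contain at most $3\varepsilon m$ samples. Indeed, the intervals $[a+1,a+k]$ that violate the first condition have a subcover of multiplicity at most two, whose total length is at most $2\varepsilon m$. A batch that violates the second condition lies among the $\varepsilon N'$ samples preceding a batch of some size $N'$.

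Until the first exposed regular batch, impose $Q(p)\ge b$. By Lemma 1(c), this costs at most $C\varepsilon m$ in total. If there is no exposed regular batch, we are done.

Otherwise, let $a,N,b,\pi,u,U,R,s$ refer to that batch, and put $\beta_0=\beta_{a+1}$. Its archive satisfies $Q\ge W(a)$ and
$$\sum_ie^{-(Q(p_i)-W(a))/2}\le me^{-Y/8}+\int_0^ae^{-Y(a-x)/(16m)}dx\le\frac{17m}Y .$$
Here we used that the midpoint $x'$ of an earlier batch satisfies $a-x'\ge(a-x)/2$ for every $x$ in the interval occupied by that batch.

*Step 2: the centre of the cluster.* Exposure implies $U\ne0$. The wall and Lemma 1(a) give $Y/4\le R^2\le CY/\varepsilon^2$, so $s\le\ell^CY$. Let $q_y$ be the $y$-quantile of $\tilde Q(p)$. By Lemma 1(a) and (b),
$$c\varepsilon^2Y\le q_{\varepsilon/4},\qquad q_{\varepsilon/2}+c\varepsilon^4s\le q_\varepsilon\le b .$$
On the first sample of the batch impose $|\xi|\le A$ and $q_{\varepsilon/4}\le\tilde Q(p)\le q_{\varepsilon/2}$. This costs at most $\log(8/\varepsilon)$. Call the resulting point $z$, so that $z\in\mathcal E(\pi)$.

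Put $D=Q-Q(z)$. On the archive $D\ge0$, and
$$Z:=\sum_ie^{-\beta_0D(p_i)}\le\sum_ie^{-D(p_i)/2}\le\frac{17m}Ye^{-c\varepsilon^4s}. \tag{4}$$
Define
$$\|x\|_z^2=\lambda|x|^2+\lambda^2(\nabla Q(z)\cdot x)^2,\qquad F(x)=\|x-z\|_z^2,\qquad G=\lambda^5(1+s)^2\le Y^{2.1}.$$
From now on, distances and variances of points are measured in $\|\cdot\|_z$. The function $\lambda Q$ is $4$-Lipschitz on the unit ball about $z$. Since $z\in\mathcal E(\pi)$ and $|U\nabla Q(z)|\le(1+3A)s$,
$$1+E_\pi F\le1+(1+A^2)\big(\lambda V+\lambda^2|U\nabla Q(z)|^2\big)\le G/\lambda^2. \tag{5}$$
Also $\|x\|_z\le Y|x|$, so (A2) gives
$$(1+D)(1+F)\le CY^3e^{D/4}\quad\text{wherever }D\ge0. \tag{6}$$
In any state of variance at most $2G$, an aimed sample lands within $Y^{-3}$ of its target.

*Step 3: building the cluster.* We arrange that, unless the stage ends first, the following holds at the end of some batch. There are $k_1\ge1$ *cluster points* within $1/\lambda$ of $z$, and the other points satisfy
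$$D\ge0,\qquad\sum e^{-\beta_0D}(1+F)\le k_1/\lambda^2. \tag{7}$$

Suppose first that $N>m/\sqrt Y$. Then
$$\sqrt Y/8\le W(a)-b\le E_\pi\tilde Q-Q(z)\le(A+2)s,$$
so $q_\varepsilon-Q(z)\ge Y^{1/3}$. Aim the next $\lfloor\varepsilon N\rfloor$ samples at $z$, and impose $Q\ge q_\varepsilon$ on the rest of the batch. This costs at most $C\varepsilon\ell m$ and gives $k_1\ge\varepsilon m/\sqrt Y$. By (4) and (6), the sum in (7) is at most $CmY^3e^{-Y^{1/3}/4}$. Thus (7) holds.

Now suppose that $N\le m/\sqrt Y$, and put $k_0=\lceil GZ\rceil$. We put every sample into the cluster, up to the end of the batch that contains $a+k_0$. Then (7) follows from (5). In the current batch we simply aim at $z$.

Further batches occur only if $k_0>N$, in which case $k_0\le2GZ$. By regularity and (4), at most $4GZ/\varepsilon\le m/\sqrt Y$ samples are then used. In either case, aiming costs at most $C\ell m/\sqrt Y$. It remains to find targets in the further batches.

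Consider such a batch, with parameter $\beta$. Regularity gives $\beta-\beta_0\le\eta:=2\lambda GZ/(\varepsilon m)$. Put $H=4\log(mY^3/Z)$. Splitting at $D=H$ and using (4)–(6), we obtain
$$\Delta:=E_\pi\big[(1-e^{-(\beta-\beta_0)D})(1+F)\big]\le\eta\,E_\pi[D(1+F)]\le\eta\,(HG/\lambda^2+1)\le\eta HG .$$
Since $HZ/m\le C\ell\sqrt{Z/m}$, another use of (4) gives
$$G\Delta\le\ell^C\lambda^{16}(1+s)^6\sqrt{Z/m}\le\ell^{C}\lambda^{16}Y^{-1/2}\le Y^{-1/3}.$$
Let $\pi'$ be the archive of Step 2 reweighted with $\beta$. By (5), its mean and covariance differ from those of $\pi$ by at most $CG\Delta$. Positive semidefinite matrices satisfy $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$. Hence $\mathcal E(\pi')$ contains a point $z'$ within $CAY^{-1/6}\le1/(2\lambda)$ of $z$.

The current weights have the form $w\pi'+(1-w)\pi''$. Here $\pi''$ lives on fewer than $k_0$ cluster points, which by induction lie within $1/\lambda$ of $z$. Each of them has $e^{-\beta D}\le2$, while the old archive has total weight at least $Z/2$. Therefore $w\ge1/(9G)$.

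By (3), the point $wz'+(1-w)E_{\pi''}x$ is a possible target. Its distance from $z$ is at most $1/\lambda-w/(2\lambda)\le1/\lambda-Y^{-3}$. Aiming at it continues the induction.

*Step 4: the cluster stays small.* For the rest of the stage impose only $|\xi|\le A$, at total cost at most $\varepsilon m$. Count all new points as cluster points. The truncated $\xi$ has mean zero and covariance at most $(1-c\varepsilon)I$, because $A^2\ge d+c$.

At the end of a batch, let $k$ be the size of the cluster, $\bar F$ the unweighted mean of $F$ on it, and $v$ its unweighted variance. Suppose that $\bar F\le1/\lambda$ and that the cluster lies within $\rho=\lambda^{-1/4}$ of $z$. On the cluster, $e^{-\beta D}$ is then $8$-Lipschitz with values in $[1/2,2]$, and $F$ is $2\rho$-Lipschitz. The covariance of these two functions is at most $16\rho v$.

By (7), the current weights $\hat\pi$ therefore have variance at least $v/5$ and satisfy
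$$E_{\hat\pi}F\le\min(4\bar F,\ \bar F+32\rho v)+\frac{2k_1}{k\lambda^2}.$$
The first bound in the minimum shows that the next batch lies within $(1+A)\sqrt{5/\lambda}\le\rho$ of $z$. The second shows that each of its points satisfies
$$E^*F(p)\le E_{\hat\pi}F-c\varepsilon v\le\bar F+\frac{2k_1}{k\lambda^2}.$$
After a batch of size $N'$, the expected increase of $\bar F$ is thus at most $2k_1\lambda^{-2}\big(\frac1k-\frac1{k+N'}\big)$.

So $\bar F+2k_1/(k\lambda^2)$, stopped when $\bar F>1/\lambda$, is a nonnegative supermartingale under $P^*$. It starts at no more than $3/\lambda^2$. With $P^*$-probability at least $1-3/\lambda$, it is never stopped. On that event all points have $Q\ge Q(z)-1\ge Y^{0.995}$. The total cost is at most $C\varepsilon\ell m+\log(8/\varepsilon)$, which proves the lemma. ∎

*Proof of Theorem 1.* Put $K=C_1M/\log M$, with $C_1$ to be chosen, and $L=24M/K$. Call $\Gamma$ *sparse* if
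$$\#\{t\le M:e^{-y}\Gamma\le\beta_t\le e^y\Gamma\}\le Ly\quad\text{for all }y\ge1 .$$
By the Vitali covering lemma, the values of $\log\Gamma$ for which this fails have measure at most $6M/L=K/4$. So we can choose at least $cK/\log M$ sparse values in $[e^{K/2},e^K]$ whose mutual ratios are at least $M^{120}$. At each of them we make one attempt to trap the run.

*The attempt at $\Gamma$.* Put
$$X_0=(2Y_0)^5,\qquad X_{i+1}=X_i^2,\qquad r_i=\Gamma^{-1/2}X_i^{1/10},$$
$$Y_{j+1}=Y_j^{1.005},\qquad\Gamma_j=\Gamma\,(Y_j/Y_0)^2 .$$
Let $I$ and $J$ be the first indices with $X_I\ge M^{20}$ and $Y_J\ge M^{35}$. Both are $O(\log\log M)$. The attempt uses the samples with $\Gamma/X_I\le\beta_t<\Gamma_J$. These ranges are disjoint for different attempts.

The attempt is *ready* if all earlier points have norm at least $r_I$. By Lemma 2(a) with $\rho^2=X_I/\Gamma$, all attempts are ready on $\mathcal G_M$. The attempt *succeeds* if all points with $\beta_t<\Gamma_J$ satisfy $Q\ge Y_J/\Gamma_J$. We bound the success probability of a ready attempt in three parts.

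1. For $i=I-1,\dots,0$, apply Lemma 3 to the stage $\Gamma/X_{i+1}\le\beta_t<\Gamma/X_i$. Take $r=r_{i+1}$, $\varepsilon=X_i^{-1/20}$ and $m=L\log X_{i+1}$. The points of this stage then have norm at least $r_i$.

2. On the stage $\Gamma/X_0\le\beta_t<\Gamma$, impose $|p|\ge R$, at total cost at most $CL$. All points so far then have norm at least $r_0$, so $\Gamma Q\ge Y_0$.

3. For $j=0,\dots,J-1$, apply Lemma 4 to the stage $\Gamma_j\le\beta_t<\Gamma_{j+1}$, with parameters $\Gamma_j,Y_j$ and $m=CL\log Y_j$. Its conclusion is exactly $\Gamma_{j+1}Q\ge Y_{j+1}$.

For part 3 we must check the sum in (2). Parts 2 and 3 contribute at most $CL\log Y_j$ terms, each at most $1$. A point of norm at least $r_i$ contributes at most $\exp(-(X_i^{1/5}-X_0^{1/5})/4)$. Hence part 1 and the points drawn before the attempt contribute at most $CL$ in total.

The series $\sum_iX_i^{-1/20}\log X_{i+1}$ and $\sum_j1/\log Y_j$ converge. Given the past, a ready attempt therefore succeeds with probability at least
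$$\exp\big(-C_2L-C(\log\log M)^2\big),$$
where $C_2$ does not depend on $C_1$. With $C_1=72C_2$, this is at least $M^{-1/2}$. The probability that all attempts are ready and none succeeds is at most
$$(1-M^{-1/2})^{cK/\log M}\le1/M .$$

*After a success.* Suppose that $\mathcal G_M$ holds and some attempt succeeds. Put $b=Y_J/\Gamma_J\ge M^{-36}e^{-K}$ and $r=M^{-2}\sqrt{b/2}$.

Points with $Q\ge b$ have norm at least $\sqrt{b/2}$. If some batch contains a point with $Q<b$, the first such batch has $\beta_t\ge\Gamma_J$ and $R\ge\sqrt{b/2}$. All its points therefore have norm at least $r$.

Afterwards, as long as all norms are at least $r/2$, the best point satisfies $\beta_tQ(z)\ge\Gamma_Jr^2/8\ge M^{30}$. By Lemma 2(b), each further sample multiplies the least norm by at least $1-M^{-3}$. So all norms remain at least $r/2\ge M^{-21}e^{-K/2}$. In the original coordinates, all distances from $x^*$ thus exceed $e^{-K}$ for large $M$. ∎

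If the cooling is faster than this rate, the run does not converge to $x^*$ at all.

**Corollary 1.** *Assume (A1) and (A2), and let $C$ be as in Theorem 1. If $\log\gamma_n\ge5C\alpha_{n+1}/\log\alpha_{n+1}$ for all large $n$, then $\inf_t|p_t-x^*|>0$ almost surely. In particular, this holds if $\gamma_n=\gamma\varrho^n$ with $\varrho>1$, and the $n$th batch has at most $c\log\varrho\,\log n$ points for large $n$, where $c=c(Q,\nu)>0$.*

*Proof.* By the Borel–Cantelli lemma, $\mathcal G_M$ and the event in (1) almost surely hold for all large $M=2^j$. For $M/2<t\le M$ we then have $\beta_tQ(z)\ge c_0e^{CM/(2\log M)}\ge M^{30}$.

If the infimum were zero, Lemma 2(b) would apply for all large $t$. The least norm, which is positive at every finite time, would then be multiplied by at least $1-t^{-3}$ at step $t$. It could not tend to zero, a contradiction. The last assertion follows from $\alpha_{n+1}/\log\alpha_{n+1}\le(c+o(1))\,n\log\varrho$. ∎

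## 3 Benchmarking the lower bound

### 3.1 A schedule that attains the bound

A routine concentration argument shows that the orders in Theorem 1 and Corollary 1 cannot be improved.

**Theorem 2.** *Assume (A1) and (A2). Suppose that $f$ is continuous in the interior of its support, and that this interior contains $U_0^{-1}(x^*-u_0)$. Let $\varrho$ be sufficiently large, let $\delta>0$, and then let $N$ be sufficiently large. Take $\gamma_n=\varrho^n$ and batch sizes $N_n=\lceil N\log(n+1)\rceil$. With probability at least $1-\delta$,*
$$|u_n-x^*|^2+\|U_n\|_F^2\le C\varrho^{-n}\quad\text{for all }n\ge1 .$$
*After $M=\alpha_n$ evaluations, this bound is $\exp(-\Theta(M/\log M))$.*

*Proof.* Normalize as in Section 2.2, and put $\sigma_n=(2\varrho^n)^{-1/2}$. Call state $n\ge1$ *good* if $|u_n|\le\sigma_n/4$ and $\|U_n^2/\sigma_n^2-I\|\le1/2$. Suppose that states $1,\dots,n-1$ are good.

For $0\le j<n$, the density $\phi_j$ of $u_j+U_j\xi$ satisfies $\phi_j(0)\asymp\sigma_j^{-d}$. The ratio $\phi_j(\sigma_ny)/\phi_j(0)$ is bounded. As $\varrho\to\infty$, this ratio tends to $1$ and $\gamma_nQ(\sigma_ny)\to|y|^2/2$, uniformly in $j$ and $n$. Also $\gamma_nQ(\sigma_ny)\ge c|y|^2$.

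Let $\psi$ be a monomial of degree at most two, and consider
$$\sum_{t\le\alpha_n}\psi(p_t/\sigma_n)\,e^{-\gamma_nQ(p_t)}.$$
Its terms are bounded by $C$. By dominated convergence, their conditional means sum to $\Lambda_n\big(\int\psi e^{-|y|^2/2}dy+o(1)\big)$ as $\varrho\to\infty$, where
$$\Lambda_n=\sum_{j<n}N_{j+1}\sigma_n^d\phi_j(0)\asymp N_n\varrho^{-d/2}.$$
Their conditional variances sum to at most $C\Lambda_n$.

Freedman's (1975) inequality states that a martingale $S$ starting at $0$, with increments bounded by $B$, satisfies $P(|S|\ge a,\ \langle S\rangle\le v)\le2e^{-a^2/(2v+2Ba)}$. Take $a$ to be a small multiple of $N_n\varrho^{-d/2}$. It follows that state $n$ is the first bad state with probability at most $C\exp(-cN_n\varrho^{-d/2})$. For large $N$ these probabilities sum to at most $\delta$. ∎

### 3.2 Linear convergence with a small support

Under the support condition in the theorem of Nagy et al., the conclusion of Theorem 1 can fail.

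**Theorem 3.** *Let $d=1$ and $Q(x)=x^2$. Let $N$ be a sufficiently large integer and $0<T\le e^{-\log^2N}$. Let $\nu$ be uniform on $[-\sqrt T,\sqrt T]$, $u_0=0$ and $U_0=2/\sqrt T$. There is a schedule with at most $N+1$ points per batch such that, with positive probability, $|u_n|+U_n\le C2^{-n}$ for all $n\ge1$.*

*Proof.* We construct a stable orbit of the noiseless iteration that keeps only the last two locations. Everything else is then treated as a perturbation.

*One step.* Place $m$ points at $x$ and $m'$ points at $x'=-x/a$, and take $\gamma=g/x^2$. For $a,b\in(0,1)$, the weighted mean is $-bx$ exactly when
$$\frac{m'}m=\frac{a(1+b)}{1-ab}\,e^{g(a^{-2}-1)}. \tag{8}$$
Differentiation shows that relative errors $r$ in $x$ and $r'$ in $x'$ cause, to first order, the relative error $Ar+Br'$ in the mean, where
$$A=-\frac{1-ab}{b(1+a)}\big[1-2g(1+b)\big],\qquad B=\frac{1+b}{b(1+a)}\Big[1-\frac{2g(1-ab)}{a^2}\Big].$$

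*Two alternating steps.* Step I has $(a,b,m',m)=(\mu,\lambda,1,N)$ and $g_{\rm I}=\mu^2/(2-2\lambda\mu)$. Then $B_{\rm I}=0$ and $A_{\rm I}=-(1+O(\mu))/\lambda$. Equation (8) determines $\mu\asymp1/N$ as a continuous function of $\lambda\in(0,1/2]$.

Step II has $(a,b,m',m)=(\lambda,\mu,N,1)$. Choose $g_{\rm II}$ to solve the linear equation $A_{\rm II}A_{\rm I}+B_{\rm II}=0$. This gives $g_{\rm II}=(1+O(\mu))\lambda/2$. For $1/(3\log N)\le\lambda\le1/\log N$, equation (8) now reads $\log N=(1+o(1))/(2\lambda)$. By the intermediate value theorem, it has a solution $\lambda$ in this interval.

*The schedule.* Put $x_0=1$ and $x_1=-\mu$. For odd $n$, let $x_{n+1}=-\lambda x_n$ and $\gamma_n=g_{\rm I}/x_n^2$. For even $n\ge2$, let $x_{n+1}=-\mu x_n$ and $\gamma_n=g_{\rm II}/x_n^2$.

For odd $n$, the numbers $2x_n^2\gamma_n$, $2x_n^2\gamma_{n+1}$ and $2x_n^2\gamma_{n+2}$ equal $\mu^2$, $\lambda^{-1}$ and $\lambda^{-2}$ up to factors $1+O(\mu)$. So $\gamma_n$ increases. The batch sizes are $N+1,1,N,1,N,\dots$.

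To first order, the relative errors of the $x_j$ satisfy $r_2=A_{\rm I}r_1$ and $r_3=r_4=r_5=0$. Thus the four-step map $(r_0,r_1)\mapsto(r_4,r_5)$ has derivative zero at the origin. The one-step maps have first and second derivatives at most $N^C$ for errors up to $1/2$.

*The actual run.* Put $\tau=e^{-(\log^2N)/4}$. With positive probability, the first batch consists of one point within relative distance $\tau$ of $x_0$ and $N$ points within relative distance $\tau$ of $x_1$. Call these groups $0$ and $1$, and call batch $j\ge2$ group $j$. Put $r_0=r_1=0$ and $r_{n+1}=u_n/x_{n+1}-1$ for $n\ge1$.

Suppose that each group $j\le n$ lies within $\tau|x_j|$ of $x_j(1+r_j)$, with $|r_j|\le1/10$. We have $\gamma_nx_{n-1}^2\ge1/2$ and $\gamma_nx_n^2\le1$. For $j\le n-2$, the points of group $j$ have weight at most $e^{-y_j^2/3}$, where $y_j=|x_j/x_{n-1}|\ge(\log N)^{n-1-j}$. Since $|x_{n-1}/x_{n+1}|\le N^2$, these groups change $r_{n+1}$ by at most $\tau$. Also $U_n\le C|x_{n-1}|$.

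Hence $r_{n+1}$ follows the one-step map up to an error $N^C\tau$. Moreover, group $n+1$ lies within $U_n\sqrt T\le\tau|x_{n+1}|$ of $u_n$.

If $|r_{4k}|,|r_{4k+1}|\le\sqrt\tau$, the next two errors are therefore at most $N^C\sqrt\tau$, and $|r_{4k+4}|,|r_{4k+5}|\le N^C\tau\le\sqrt\tau$. By induction, $|u_n|+U_n\le C|x_{n-1}|\le C\lambda^{n-1}$ for all $n\ge1$. ∎

## 4 Summary and outlook

Under the assumptions of Theorem 2, and at any fixed confidence level, the best prescribed schedule for MAC needs $\Theta(\log(1/\epsilon)\log\log(1/\epsilon))$ evaluations to reach accuracy $\epsilon$. The lower bound needs only (A1) and (A2), and it holds for each objective separately. For geometric cooling with a large ratio, the critical batch size is of order $\log n$.

We have not determined the best constants or their dependence on the dimension. Theorem 3 uses a finely tuned schedule and gives only a positive probability of linear convergence; whether small supports allow this with probability close to one is open. Finally, Theorem 1 does not cover rules that choose $\gamma_n$ from the observed function values. Such feedback is the natural way to try to remove the factor $\log\log(1/\epsilon)$.

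## References

Andrieu, C., Chopin, N., Fincato, E., and Gerber, M. (2024). Gradient-free optimization via integration. arXiv:2408.00888.

Cai, Y., Sun, X., and Jia, P. (2006). Probabilistic modeling for continuous EDA with Boltzmann selection and Kullback-Leibeler divergence. In *Proceedings of GECCO 2006*.

Carrillo, J. A., Hoffmann, F., Stuart, A. M., and Vaes, U. (2022). Consensus-based sampling. *Studies in Applied Mathematics*, 148. arXiv:2106.02519.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, 23:1001–1018.

Fiedler, C. and Borghi, G. (2026). Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3:100–118.

Gissler, A. (2026). Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263.

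Nagy, A. L., Kidane, G. S., Turányi, T., and Tóth, J. (2023). MAC, a novel stochastic optimization method. arXiv:2304.12248.

Sudholt, D. and Witt, C. (2016). Update strength in EDAs and ACO: How to avoid genetic drift. arXiv:1607.04063.
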